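# Overcomplete order-3 tensor decomposition up to twice the robust Kruskal rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of $a_1,\dots,a_n\in\mathbb R^d$ from a noisy copy of $T=\sum_{i=1}^n a_i\otimes a_i\otimes a_i$. Write $n=r+k$, where $r$ is the robust Kruskal rank of the components. Chen and Rademacher recover them for $k\le(r-2)/2$, which is Kruskal's bound, in time exponential in $k$. We give a polynomial time algorithm for $k\le r-C\kappa^2r^{49/50}$, where $\kappa$ is the Kruskal rank threshold times the largest component norm. For well-conditioned components this reaches $n=(2-o(1))r$, with no assumption of genericity, randomness or incoherence. We show that the constant $2$ is optimal, even for bounded $\kappa$. Under two further spectral conditions, the method reaches $n=r^{6/5-\delta}$ for every fixed $\delta>0$.

## 1 Introduction

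In symmetric order-3 tensor decomposition, one is handed an approximation of
$$T=\sum_{i\in[n]}a_i^{\otimes3},\qquad A=[a_1,\dots,a_n]\in\mathbb R^{d\times n},$$
and must approximate the components $a_i$. When they are linearly dependent, the problem is called *overcomplete*. The standard worst-case non-degeneracy assumption is then on the *robust Kruskal rank*: every $r$ columns of $A$ form a matrix with least singular value at least $1/\tau$. We write $k=n-r$, and let $M$ be an upper bound on the norms of the components.

Kruskal [14] proved that the decomposition is unique when $k\le(r-2)/2$. Bhaskara, Charikar and Vijayaraghavan [3] proved that it is also stable. In the same range, the main theorem of Chen and Rademacher [4] recovers the components to accuracy $\varepsilon$, from a tensor with inverse polynomial noise, in expected time $\mathrm{poly}(d^k,\varepsilon^{-k},\tau^k,M^k,m^{-k})$. Here $m$ is a lower bound on the norms.

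This range of $k$ cannot be enlarged if $\tau M$ is unrestricted. We show that for well-conditioned components the true limit is twice as large, and that it can be reached in polynomial time.

### 1.1 Our results

**Decomposition beyond Kruskal's bound.** Suppose that
$$k\le r-C(\tau M)^2r^{49/50},\tag{1.1}$$
where $C$ is an absolute constant. Algorithm 2 tolerates inverse polynomial noise and recovers the components to accuracy $\varepsilon$ in expected time $\mathrm{poly}(d,\log(M/\varepsilon))$ (Theorem 3.2). The degree of this polynomial is an absolute constant. If $\tau M=o(r^{1/100})$, the range of $k$ in [4] grows from $r/2$ to $(1-o(1))r$, and the exponential dependence on $k$ disappears.

**Optimality.** For every $\delta>0$, uniqueness can fail with $k\le(1+\delta)r$ and $\tau M$ bounded in terms of $\delta$ (Theorem 5.1). So the leading term of (1.1) is best possible. Some restriction on $\tau M$ is also necessary for every $k>(r-2)/2$ (Fact 5.2).

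**Polynomial overcompleteness.** Suppose that $\tau M$ is bounded, $\|A\|=O(M\sqrt{n/r})$, and the matrix with columns $a_i\otimes a_i$ has least singular value $\Omega(M^2)$. Then polynomial time recovery extends to $n\le r^{6/5-\delta}$ (Corollary 4.1).

We have not optimized the exponent $49/50$, and the degree of the running time is large. Condition (1.1) is void when $\tau M\ge r^{1/100}$, so we do not improve on [4] for such badly conditioned components.

### 1.2 Related work

The closest work is [4]. Algorithms for exact tensors under Kruskal's condition, exponential in general, go back to Domanov and De Lathauwer [6]. Sivan [19] recently gave a polynomial time algorithm for exact tensors under the weaker condition of Lovitz and Petrov [15]. That condition requires $2n+2\le3\operatorname{rank}A$, whereas (1.1) allows $n$ close to $2d$ (Section 5).

For *generic* components and exact input, Koiran [11] reaches $n\le4d/3$, and Kothari, Moitra and Wein [12] reach $n\le(2-\delta)d$. Robustness is left open in [12]. For *random* components, sum-of-squares algorithms reach $n\approx d^{3/2}$ [8, 16]. Anandkumar, Ge and Janzamin [1] handle $n=O(d)$ incoherent components that have further random-like properties. Theorem 3.2 applies to every matrix satisfying (1.1), including ones with $\|A\|$ of order $M\sqrt n$.

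Several of our tools come from elsewhere.

- Computing higher moments by sum-of-squares and then decomposing them is the strategy of [2, 8, 16]. Making the witness of a structural assumption a variable of the program is an idea from [9, 13].
- Lemma 6.1 is a dual form of Maurey's sampling argument, as used in Oliveira's transfer principle [17]. Approximate dual vectors of this kind appear in the work of Javanmard and Montanari [10].
- Lemma 6.2 refines the usual proof that Kruskal ranks add under Khatri–Rao products [18, 3].
- Our preconditioning map is similar in spirit to operator scaling [7].

The main new steps are the analysis of the preconditioner and the low-degree proof of uniqueness in Section 6.2.

## 2 Notation and preliminaries

As in [4], an arithmetic operation on real numbers has unit cost. We treat the eigendecomposition of a symmetric matrix as a polynomial time primitive.

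**Matrices and vectors.** The Euclidean and spectral norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, and the positive semidefinite order $\preceq$. The columns of $A$ indexed by $S$ form $A_S$. We write $\operatorname{K-rank}_\tau(A)\ge r$ if $\sigma_r(A_S)\ge1/\tau$ for all $|S|=r$. The Khatri–Rao product $A\odot B$ has columns $a_i\otimes b_i$.

We use the theorems of Weyl and Davis–Kahan in the following form [20]. If two symmetric matrices differ by $e$ in norm, their ordered eigenvalues differ by at most $e$. If the eigenvalues of one are $\lambda$-separated, corresponding unit eigenvectors differ by $O(e/\lambda)$ up to sign.

**Tensors.** Let $F(B)=\sum_jb_j^{\otimes3}$, and let $J_B$ be the derivative of $F$ at $B$. Contractions are written $T(x,y,z)$, $T(x,y,\cdot)$ and $T_x=T(x,\cdot,\cdot)$. The $d\times d^2$ flattening is $T_{(1)}$. For $T=F(A)$,
$$T_x=A\operatorname{diag}(A^\top x)A^\top,\qquad T_{(1)}=A(A\odot A)^\top.$$

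**Sum-of-squares.** Fix polynomial constraints $g_i\ge0$. A *certificate of degree $D$* for $p\le p'$ expresses $p'-p$ as a sum of terms $q^2g_{i_1}\cdots g_{i_t}$ with $t\ge0$, each of degree at most $D$. Certified nonnegative polynomials can be added and multiplied. A *pseudoexpectation of degree $D$* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $D$ that is nonnegative on all such terms and satisfies $\tilde{\mathbb E}1=1$.

Let $N$ be a matrix of polynomials and $c>0$ a number. A certificate for $\|N\|\le c$ means one for $\|Nz\|^2\le c^2\|z\|^2$, where $z$ is a vector of new indeterminates. Vectors and scalars are matrices with one column, and tensors are treated as vectors. Lemma A.1 shows that these bounds obey the usual rules for norms.

## 3 Overcomplete order-3 tensor decomposition

Dependent components have no dual basis. A large robust Kruskal rank does provide an approximate one: short vectors $x_i$ with $\langle x_i,a_i\rangle=1$ and $|\langle x_i,a_l\rangle|=O(\tau M/\sqrt r)$ for $l\ne i$.

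Suppose that $T$ has a second decomposition, with components $b_j$ and approximate duals $y_j$. Put $u=\langle x_i,b_j\rangle$ and $v=\langle y_j,a_i\rangle$. Evaluating $T(x_i,x_i,y_j)$ and $T(x_i,y_j,y_j)$ in both decompositions suggests that $v\approx u^2$ and $u\approx v^2$. So $u$ is near $0$ or $1$, and this pairs the $b_j$ with the $a_i$. Since the argument has low degree, a semidefinite program can carry it out.

The errors in this argument are small only if $\|A\|$ is small, which our assumptions do not guarantee. We therefore begin by computing a change of coordinates from $T$. Its purpose is to achieve the following property.

**Definition 3.1.** A matrix $A\in\mathbb R^{d\times n}$ is *$(\rho,\mu,\nu,\gamma)$-regular* if:

1. $\|A\|\le1$, and $\|a_i\|\le\nu\le1$ for all $i$;
2. there are vectors $x_i$ with $\|x_i\|^2\le\rho$, $\langle x_i,a_i\rangle=1$, and $|\langle x_i,a_l\rangle|\le\mu$ for $l\ne i$;
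3. $\sigma_n(A\odot A)\ge\gamma$.

### 3.1 Algorithms and main theorem

Let $\eta=n^{-C_0}$. The absolute constant $C_0$ and the degree $D=D(\zeta)$ are fixed in Section 6.2. Consider the following constraints on variables $B,Y\in\mathbb R^{d\times n}$ and $R\in\mathbb R^{d\times d}$, for all $j,l\in[n]$:
$$\begin{aligned}\|F(B)-\tilde T\|_F^2&\le4\eta^2,&\qquad\|BB^\top+RR^\top-I\|_F^2&\le1,\\ \|y_j\|^2&\le2\rho,&(\langle y_j,b_l\rangle-\delta_{jl})^2&\le4\mu^2.\end{aligned}\tag{3.1}$$

**Algorithm 1: Decomposition with regular components**

*Inputs:* tensor $\tilde T$, rank $n$, parameters $\rho,\mu,\zeta$, noise bound $\varepsilon$.

1. Replace $\mu$ by $\max\{\mu,n^{-4}\}$. Find a pseudoexpectation of degree $D$ for (3.1).
2. Set $\tilde T^{(p)}=\tilde{\mathbb E}\sum_jb_j^{\otimes p}$ for $p=4,6$. View these as a matrix and an order-3 tensor over $\mathbb R^{d^2}$.
3. Let $V,\Lambda$ hold the top $n$ eigenvectors and eigenvalues of $\tilde T^{(4)}$. Set $W=V\Lambda^{-1/2}$ and $U=\tilde T^{(6)}(W\cdot,W\cdot,W\cdot)$.
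4. Draw uniformly random unit vectors $g\in\mathbb R^n$ until the eigenvalues of $U_g$ are $n^{-3}$-separated.
5. Take unit eigenvectors $\tilde q_i$ of $U_g$, signed so that $U(\tilde q_i,\tilde q_i,\tilde q_i)>0$. Let $B_0$ have columns $\tilde T_{(1)}W\tilde q_i$.
6. Perform $\lceil\log_2(1/\varepsilon)\rceil$ iterations of $B_{t+1}=B_t-J_{B_0}^\dagger(F(B_t)-\tilde T)$.

*Output:* the last iterate.

The change of coordinates uses the following map on positive definite matrices:
$$\Psi(H)=I+\tilde T_{(1)}(H^{-1}\otimes I)\tilde T_{(1)}^\top.$$
Its quadratic form is $x^\top\Psi(H)x=\|x\|^2+\|H^{-1/2}\tilde T_x\|_F^2$.

**Algorithm 2: Decomposition beyond Kruskal's bound**

*Inputs:* tensor $\tilde T$, parameters $r,k,\tau,M$, noise bound $\varepsilon_{in}$.

1. Replace $\tilde T$ by $\tilde T/M^3$. Set $n=r+k$, $s=\lfloor(r-k)/4\rfloor$ and $K=(\tau M)^2n/s$.
2. Find $G\succeq0$ with $\operatorname{tr}G\le3n$ such that $H_1=2I+G$ satisfies $H_1\succeq\Psi(H_1)$.
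3. Set $H_{t+1}=\Psi(H_t)$ for $t=1,2,3$, and $H=400K^4H_4$.
4. Run Algorithm 1 on $(H^{-1/2})^{\otimes3}\tilde T$ with $\rho=4\cdot10^4K^7$, $\mu=\sqrt{K/n}$, $\zeta=1/30$ and $\varepsilon=\varepsilon_{in}/M^3$. Call the result $B$.

*Outputs:* the columns $\check a_i$ of $MH^{1/2}B$.

**Theorem 3.2 (Correctness of Algorithm 2).** *There is an absolute constant $C$ with the following property. Let $n=r+k$ and $T=\sum_{i\in[n]}a_i^{\otimes3}$, where $a_i\in\mathbb R^d$, $\|a_i\|\le M$, $\operatorname{K-rank}_\tau(A)\ge r$, and*
$$0\le k\le r-C(\tau M)^2r^{49/50}.$$
*Let $0<\varepsilon_{out}\le M$, and suppose that $\|T-\tilde T\|_F\le\varepsilon_{in}:=M^2\varepsilon_{out}/n^C$. Then the outputs of Algorithm 2 satisfy $\|a_{\pi(i)}-\check a_i\|\le\varepsilon_{out}$ for some permutation $\pi$ and all $i$. The expected running time is $\mathrm{poly}(d,\log(M/\varepsilon_{out}))$.*

**Theorem 3.3 (Correctness of Algorithm 1).** *Fix $\zeta\in(0,1]$ and let $n\ge n_0(\zeta)$. Let $A$ be $(\rho,\mu,\nu,\gamma)$-regular, with*
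$$\rho\le n,\qquad\gamma\ge1/n,\qquad\theta:=\mu\rho^2\nu/\gamma\le n^{-\zeta}.$$
*If $0<\varepsilon\le\eta$ and $\|F(A)-\tilde T\|_F\le\varepsilon$, then the output of Algorithm 1 is within $41n^3\varepsilon$ of $A$ in Frobenius norm, up to the order of the columns. The expected running time is $\mathrm{poly}(d,n,\log(1/\varepsilon))$.*

*Proof idea.* There are three stages. Section 6.1 shows that $H^{-1/2}A$ is regular. Section 6.2 certifies from (3.1) that $B$ is very close to $A$ up to a permutation. Since $\sum_jb_j^{\otimes p}$ is invariant under permutations, the pseudoexpectation reveals the tensors of orders 4 and 6 with the same components. Section 6.3 decomposes these tensors and refines the result. $\square$

The full proofs are in Section 6.

## 4 Polynomial overcompleteness

If $A$ has small norm and $A\odot A$ is well-conditioned, no change of coordinates is needed, and $n$ can be much larger than $r$.

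**Corollary 4.1.** *Fix $\zeta\in(0,1]$ and let $n\ge n_0(\zeta)$. Suppose that $\|a_i\|\le1$ and $\operatorname{K-rank}_\tau(A)\ge r$. Let $L$ be a known number with*
$$L\ge\max\Big\{\tau,\ \|A\|\sqrt{r/n},\ \frac1{\sigma_n(A\odot A)}\Big\},\qquad2L^{11}n^{5/2+\zeta}\le r^3.$$
*Given a tensor within $\varepsilon\le\eta$ of $T$, the components can be recovered to accuracy $41n^3\varepsilon$ in expected time $\mathrm{poly}(d,n,\log(1/\varepsilon))$.*

*Proof.* Let $\lambda=L\sqrt{n/r}\ge1$. Apply Lemma 6.1 below with $S=\{i\}$ and $s=r-1$. It shows that $A/\lambda$ is regular with
$$\rho=L^2\lambda^2,\qquad\mu=2L/\sqrt r,\qquad\nu=1/\lambda,\qquad\gamma=1/(L\lambda^2).$$
Then $\theta=2L^{11}n^{5/2}/r^3\le n^{-\zeta}$. Since $L^{11}\le\sqrt r$, both $\rho$ and $1/\gamma$ are at most $n$. Apply Theorem 3.3 to $\tilde T/\lambda^3$ and rescale. $\square$

## 5 Optimality of the range

Past $n=2r$, even a constant value of $\tau M$ does not determine the components.

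**Theorem 5.1.** *For each $\delta\in(0,1/2)$ there is $\tau$ such that, for all large $m$, there are $A^+,A^-\in\mathbb R^{(m+1)\times2m}$ with these properties:*

- *$F(A^+)=F(A^-)$, and all columns have norm $\sqrt2$;*
- *$\operatorname{K-rank}_\tau(A^\pm)\ge r:=\lfloor(1-\delta)m\rfloor$;*
- *each column of $A^+$ is at distance at least $1/\tau$ from each column of $A^-$.*

*Proof.* Let $A_0=[I,Q]$, where $Q$ is a uniformly random $m\times m$ orthogonal matrix. Fix a unit vector $(u,v)\in\mathbb R^{2m}$. One of $u,v$ has norm at least $1/\sqrt2$, and $\|u+Qv\|=\|Q^\top u+v\|$. Estimating the measure of a spherical cap gives
$$\Pr[\|u+Qv\|\le3t]\le(ct)^{m-1}$$
for an absolute constant $c\ge1$.

For $t<1$, the $r$-sparse unit vectors have a $t$-net of size at most $4^m(3/t)^r$. So the probability that some net point $w$ has $\|A_0w\|\le3t$ is at most $(12c)^mt^{\delta m-1}$. This is less than $1$ for small $t=t(\delta)$ and $m\ge2/\delta$. Since $\|A_0\|=\sqrt2$, some $Q$ gives $\operatorname{K-rank}_{1/t}(A_0)\ge r$. Set $\tau=1/t$.

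Let $\alpha_l$ be the columns of $A_0$. Put $\xi_l=1$ for $l\le m$ and $\xi_l=-1$ otherwise, and define $a_l^\pm=(\alpha_l,\pm\xi_l)$. Appending a row does not decrease the robust Kruskal rank. The part of the cubic form $\sum_l(\langle\alpha_l,x\rangle\pm\xi_lz)^3$ that depends on the sign is
$$\pm3z\big(\|x\|^2-\|Q^\top x\|^2\big)\pm z^3\sum_l\xi_l=0.$$
Thus $F(A^+)=F(A^-)$. Finally, $\|a_l^+-a_l^-\|=2$, and $\|a_l^+-a_j^-\|\ge\|\alpha_l-\alpha_j\|\ge t$ for $l\ne j$. $\square$

The same construction gives instances of Theorem 3.2. Keep any $n=\lfloor(2-\delta)r\rfloor$ columns of $A^+$. For large $m$ they satisfy (1.1), with $n\ge(2-4\delta)d$ and spectral norm at least $\sqrt n$.

The next fact shows that the range of $k$ must depend on $\tau M$. It is a classical symmetric example of the sharpness of Kruskal's bound; see [5] for the general case.

**Fact 5.2.** *If $r\ge2$ and $k>(r-2)/2$, some tensor has two different symmetric decompositions with $n=r+k$ components, both of Kruskal rank $r$.*

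*Proof.* Take distinct reals $t_1,\dots,t_{2n}$. Let $c_i=(1,t_i,\dots,t_i^{r-1})$ and $\lambda_i=\prod_{j\ne i}(t_i-t_j)^{-1}$. We have $\sum_i\lambda_if(t_i)=0$ whenever $\deg f\le2n-2$. Since $3r-3\le2n-2$, it follows that $\sum_i(\lambda_i^{1/3}c_i)^{\otimes3}=0$. Move $n$ terms to the other side. $\square$

## 6 Proof of Theorems 3.2 and 3.3

### 6.1 Dual vectors and preconditioning

In this subsection we rescale so that $\|a_i\|\le1$ and $\operatorname{K-rank}_\kappa(A)\ge r$, where $\kappa=\tau M\ge1$.

**Lemma 6.1 (Dual vectors).** *Let $s\ge1$ be an integer, $|S|\le r-s$, and $w\in\mathbb R^S$ a unit vector. There is $x$ with $\|x\|\le\kappa$, $A_S^\top x=w$, and $|\langle x,a_l\rangle|\le\kappa/\sqrt s$ for all $l\notin S$.*

*Proof.* We first show that every $v\in\mathbb R^n$ satisfies
$$\|v_S\|\le\kappa\|Av\|+\frac\kappa{\sqrt s}\|v_{S^c}\|_1.\tag{6.1}$$
Let $\ell=\|v_{S^c}\|_1$. The case $\ell=0$ is immediate. Otherwise draw $l_1,\dots,l_s\in S^c$ independently with probabilities $|v_l|/\ell$, and set
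$$v'=v_S+\frac\ell s\sum_{t\in[s]}\operatorname{sign}(v_{l_t})e_{l_t}.$$
This vector is $r$-sparse and agrees with $v$ on $S$, so $\|v_S\|\le\kappa\|Av'\|$. Also $\mathbb Ev'=v$ and $\mathbb E\|Av'\|^2\le\|Av\|^2+\ell^2/s$. This proves (6.1).

By (6.1) and the Hahn–Banach theorem, there are $x,z$ with $\|x\|\le\kappa$ and $\|z\|_\infty\le\kappa/\sqrt s$ such that $\langle w,v_S\rangle=\langle x,Av\rangle+\langle z,v_{S^c}\rangle$ for all $v$. Now take $v=e_l$ for each $l$. $\square$

For the rest of the subsection, assume the hypotheses of Theorem 3.2 with $C\ge16$. Take $s,K,\rho,\mu$ from Algorithm 2, so that $\mu=\kappa/\sqrt s$. Since $s\ge(r-k)/8$ and $n\le2r$,
$$\kappa^2\le K\le n^{1/50}.\tag{6.2}$$

Partition $[n]$ into $h=\lceil n/s\rceil$ blocks of size at most $s$. Note that $h\kappa^2\le2K$. For each block $P$, split its complement as evenly as possible and add $P$ to both halves. This gives sets $S_P,S_P'$ with union $[n]$ and intersection $P$. Their sizes are at most $(n+s+1)/2\le r-s$.

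Call $z_1,\dots,z_n$ a *dual system* for a matrix $B$ if $\langle z_l,b_j\rangle=\delta_{lj}$ whenever $l\in P$ and $j\in S_P$.

**Lemma 6.2 (Norms of slices).** *Let $H\succ0$ and $v\in\mathbb R^n$.*

*(a) Let $(z_l)$ be a dual system for $B$. If each $B_{S_P'}$ has full column rank and least singular value at least $1/\kappa'$, then*
$$\sum_l\frac{v_l^2}{z_l^\top Hz_l}\le h\kappa'^2\,\|H^{-1/2}B\operatorname{diag}(v)B^\top\|_F^2.$$

*(b) If $H\succeq\sum_la_la_l^\top/w_l$ with $w_l>0$, then $\|H^{-1/2}A\operatorname{diag}(v)A^\top\|_F^2\le\sum_lw_lv_l^2$.*

*Proof.* (a) Let $N=B\operatorname{diag}(v)B^\top$. For $l\in P$, let $z_l'$ be row $l$ of $B_{S_P'}^\dagger$. Every $j\ne l$ lies in $S_P$ or $S_P'$, so $z_l^\top Nz_l'=v_l$. Hence
$$v_l^2\le(z_l^\top Hz_l)\,\|H^{-1/2}Nz_l'\|^2.$$
Divide and sum over $l$, using $\sum_{l\in P}z_l'z_l'^\top\preceq\kappa'^2I$.

(b) The hypothesis says that $\|H^{-1/2}A\operatorname{diag}(w)^{-1/2}\|\le1$. The remaining factor $\operatorname{diag}(w)^{1/2}\operatorname{diag}(v)A^\top$ has squared Frobenius norm at most $\sum_lw_lv_l^2$. $\square$

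**Lemma 6.3 (Preconditioning).** *Step 2 of Algorithm 2 can be carried out in polynomial time. The resulting $H$ satisfies*
$$I\preceq H\preceq3.2\cdot10^5K^8(I+AA^\top),\tag{6.3}$$
*and $\bar A=H^{-1/2}A$ is $(\rho,\mu,1,10^{-6}K^{-17/2})$-regular.*

*Proof.* Define the symmetric matrix $\Phi(H')$ by $x^\top\Phi(H')x=\|H'^{-1/2}T_x\|_F^2$. The rescaled noise is at most $1/2$. So for $H'\succeq I$,
$$\tfrac12\big(I+\Phi(H')\big)\preceq\Psi(H')\preceq2\big(I+\Phi(H')\big).\tag{6.4}$$
Apply Lemma 6.2(a) with $v=A^\top x$. For every dual system for $A$ and every $H'\succeq I$, we get
$$\Psi(H')\succeq\frac1{4K}\sum_l\frac{a_la_l^\top}{z_l^\top H'z_l}.\tag{6.5}$$

*Part 1: finding $H_1$.* By Schur complements, $H_1\succeq\Psi(H_1)$ is the linear matrix inequality
$$\begin{bmatrix}H_1-I&\tilde T_{(1)}\\ \tilde T_{(1)}^\top&H_1\otimes I\end{bmatrix}\succeq0.$$
Every $G$ with $2AA^\top\preceq G\preceq2AA^\top+I/d$ is feasible. Indeed its trace is at most $2n+1$, Lemma 6.2(b) gives $\Phi(H_1)\preceq AA^\top$, and (6.4) applies. The feasible set is bounded and contains a ball of radius $1/(2d)$. The ellipsoid method therefore finds a point of it in polynomial time.

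*Part 2: a weighted lower bound.* For $l\in P$, let $z_l$ be row $l$ of $A_{S_P}^\dagger$. Then $\|z_l\|\le\kappa$ and $\sum_lz_lz_l^\top\preceq2KI$, so
$$\sum_lz_l^\top H_1z_l\le2n\kappa^2+2K\operatorname{tr}G\le8Kn.$$
Put $w_l=4Kz_l^\top H_1z_l$. Then $\sum_lw_l\le32K^2n$, and (6.5) gives $H_2\succeq\sum_la_la_l^\top/w_l$.

We have $H_1\succeq H_2$. Since $\Psi$ reverses order, also $H_3\succeq H_2$. So this lower bound holds for each of $H_1,H_2,H_3$.

*Part 3: removing the weights.* For $i\in P$, obtain $x_i$ from Lemma 6.1 with $S=S_P$ and $w=e_i$. These vectors form a dual system. Moreover $T_{x_i}=a_ia_i^\top+A\operatorname{diag}(f)A^\top$ with $\|f\|_\infty\le\mu$. For $t=1,2,3$, Lemma 6.2(b) gives
$$\|H_t^{-1/2}T_{x_i}\|_F\le1+\mu\Big(\sum_lw_l\Big)^{1/2}\le1+\sqrt{32K^3}.$$
By (6.4), $x_i^\top H_tx_i\le100K^3$ for $t=2,3,4$.

Now use the dual system $(x_i)$ in (6.5). It gives $H_3,H_4\succeq AA^\top/(400K^4)$. The bound on $H_3$, with Lemma 6.2(b) and (6.4), gives $H_4\preceq2I+800K^4AA^\top$.

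We have proved (6.3), together with $AA^\top\preceq H$ and $x_i^\top Hx_i\le\rho$. So $\bar A$ satisfies conditions 1 and 2 of Definition 3.1, with dual vectors $H^{1/2}x_i$.

*Part 4: the squares.* Let $w\in\mathbb R^{S_P'}$ be a unit vector, and obtain $x$ from Lemma 6.1. Then
$$x^\top(I+AA^\top)x\le\kappa^2+1+n\mu^2\le3K,$$
so $\|H^{1/2}x\|^2\le10^6K^9$. Since $\langle H^{1/2}x,\bar A_{S_P'}w\rangle=1$, Lemma 6.2(a) applies to $\bar A$ with $\kappa'^2=10^6K^9$. Use it with the identity matrix and the dual system $(H^{1/2}x_i)$:
$$\|v\|^2\le\rho\cdot2K\cdot10^6K^9\,\|(\bar A\odot\bar A)v\|^2\le10^{12}K^{17}\|(\bar A\odot\bar A)v\|^2.\qquad\square$$

### 6.2 Certified uniqueness of decomposition

In this subsection and the next, assume the hypotheses of Theorem 3.3, and let $T=F(A)$. Replacing $\mu$ by $\max\{\mu,n^{-4}\}$ preserves these hypotheses. Put $\omega=\mu\rho$. Definition 3.1 implies $\nu\sqrt\rho\ge1$ and $\gamma\le\nu^2\le\nu$. Therefore
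$$n^{-4}\le\omega\le\omega\rho\le\theta\le n^{-\zeta}.$$

Constants in $O(\cdot)$ may depend on $\zeta$ and $C_0$. We write $\mathrm{negl}$ for a quantity of norm $O(n^c\sqrt\eta)$, where $c$ is an absolute constant *independent of $\zeta$ and $C_0$*. Only finitely many exponents $c$ occur. We fix $C_0\ge20$ large enough that all these quantities are at most $n^{-10}$ for $n\ge n_0(\zeta)$.

In this subsection, every bound involving $B$ or $Y$ is asserted to have a certificate from (3.1), obtained by the rules of Lemma A.1. The depth of the derivation depends only on $\zeta$, so all degrees are bounded by some $D(\zeta)$. This is the degree used in Algorithm 1.

Two bounds are immediate. First, $\|F(B)-T\|_F\le3\eta$. Second, $N=BB^\top+RR^\top-I$ satisfies $z^\top Nz\le(\|z\|^2+\|Nz\|^2)/2\le\|z\|^2$, which gives $\|B\|\le2$.

Define $u_{ij}=\langle x_i,b_j\rangle$ and $v_{ij}=\langle y_j,a_i\rangle$. The unknown vectors $a_i,x_i$ appear only as coefficients of the certificates, which the algorithm never computes.

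**Lemma 6.4 (Nearly Boolean inner products).** *For all $i,j$, the pair $u=u_{ij}$, $v=v_{ij}$ satisfies*
$$|u|,|v|\le3/2,\qquad u(1-u)=O(\omega),\qquad u-v=O(\omega).$$
*Moreover, $\sum_ju_{ij}^3=1+O(\omega)$ and $\sum_iv_{ij}^3=1+O(\omega)$.*

*Proof.* The four vectors $A^\top x_i$, $A^\top y_j$, $B^\top x_i$, $B^\top y_j$ have norm $O(\sqrt\rho)$. If $f,g$ are among them and $|t_l|\le2\mu$ for all $l$, then $\sum_lt_lf_lg_l=O(\omega)$. Apply this with $t=A^\top x_i-e_i$ and with $t=B^\top y_j-e_j$:
$$\begin{aligned}T(x_i,x_i,y_j)&=v+O(\omega),&F(B)(x_i,x_i,y_j)&=u^2+O(\omega),\\T(x_i,y_j,y_j)&=v^2+O(\omega),&F(B)(x_i,y_j,y_j)&=u+O(\omega),\\T(x_i,x_i,x_i)&=1+O(\omega),&F(B)(y_j,y_j,y_j)&=1+O(\omega).\end{aligned}$$
On the right we also used $\langle y_j,b_j\rangle=1+O(\mu)$ and $u=O(\sqrt\rho)$.

On each of these arguments, $T$ and $F(B)$ differ by $O(\eta\rho^{3/2})=O(\omega)$. So the last line gives both sums of cubes. The first two lines give $u^2-v=O(\omega)$ and $v^2-u=O(\omega)$. Adding these,
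$$(u-\tfrac12)^2+(v-\tfrac12)^2\le\tfrac12+O(\omega)\le1.$$
Hence $|u|,|v|\le3/2$. Next,
$$u(1-u)(1+u+u^2)=(u-v^2)+(v-u^2)(v+u^2)=O(\omega).$$
Cancel the factor $1+u+u^2\ge3/4$. Finally, $u-v=u(1-u)+(u^2-v)=O(\omega)$. $\square$

**Lemma 6.5 (Matching).** *There is a matrix $B'$ of polynomials of bounded degree such that $\|B'\|\le4$, $\langle x_i,b_l'\rangle=\delta_{il}+O(\omega)$, and*
$$\sum_ib_i'^{\otimes p}=\sum_jb_j^{\otimes p}+\mathrm{negl}\qquad(p=3,4,6).$$

*Proof.* Let $m=\lceil C_0/\zeta\rceil$, so that $\omega^m\le\theta^m\le\eta$. Let $\varphi$ be the polynomial of degree less than $2m$ with $\varphi\equiv0\pmod{u^m}$ and $\varphi\equiv1\pmod{(1-u)^m}$. Define $\Pi=(\pi_{ij})$ by $\pi_{ij}=\varphi(u_{ij})$. We show that $\Pi$ behaves like a permutation matrix.

For $a,b\in\{u_{ij},v_{ij}\}$, Lemma 6.4 gives $a(1-b)=O(\omega)$. The polynomial $\varphi(a)(1-\varphi(b))$ is a multiple of $(a(1-b))^m$, so it is $O(\eta)$. Consequently
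$$\pi_{ij}^2=\pi_{ij}+O(\eta),\qquad\pi_{ij}=\varphi(v_{ij})+O(\eta).\tag{6.6}$$
Also, $\varphi(u)-u^3$ is a multiple of $u^2\cdot u(1-u)$. Since $\|B^\top x_i\|=O(\sqrt\rho)$,
$$\sum_j\pi_{ij}=\sum_ju_{ij}^3+O(\omega\rho)=1+O(\theta).$$
The same argument for $\varphi(v_{ij})$, using $\|A^\top y_j\|=O(\sqrt\rho)$ and (6.6), gives $\sum_i\pi_{ij}=1+O(\theta)$.

Let $\pi_1,\dots,\pi_n$ be any row or column of $\Pi$, and let $\sigma$ be its sum. Then $1/2\le\sigma\le3/2$, and (6.6) gives $\pi_t\ge-O(\eta)$ for every $t$. For $j\ne l$, put $f=\pi_j\pi_l$. Both $f^2\pi_j$ and $f^2\pi_l$ equal $f^2+O(\eta)$. Hence
$$2f^2-O(n\eta)\le f^2\sigma\le\tfrac32f^2.$$
So $f^2\le O(n\eta)$, that is, $\pi_j\pi_l=\mathrm{negl}$. With (6.6) this gives $\sigma(\sigma-1)=\mathrm{negl}$. Cancelling $\sigma$ gives $\sigma=1+\mathrm{negl}$.

It follows that $\Pi\Pi^\top=I+\mathrm{negl}$, so $\|\Pi\|\le2$. Set $B'=B\Pi^\top$. In the expansion of $\sum_ib_i'^{\otimes p}$, the coefficient of $b_{j_1}\otimes\dots\otimes b_{j_p}$ is $\sum_i\pi_{ij_1}\cdots\pi_{ij_p}$. This is $1+\mathrm{negl}$ if the indices all agree, and $\mathrm{negl}$ otherwise.

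Finally, $u-\varphi(u)$ is a multiple of $u(1-u)$, so $u_{ij}-\pi_{ij}=O(\omega)$. The rows of $\Pi$ have norm at most $2$, and therefore
$$\langle x_i,b_l'\rangle=\sum_j\pi_{lj}u_{ij}=(\Pi\Pi^\top)_{il}+\sum_j\pi_{lj}^2(u_{ij}-\pi_{ij})+\mathrm{negl}=\delta_{il}+O(\omega).\qquad\square$$

It remains to show that matched columns are very close. We alternate between two norms: the spectral norm of the error controls its columns, and its columns control its spectral norm.

**Lemma 6.6 (Contraction).** *The matrix $\Delta=B'-A$ satisfies $\|\Delta\|\le\mathrm{negl}$.*

*Proof.* We know that $F(B')-T=\mathrm{negl}$ and $\|\Delta\|\le5$. Suppose that $\|\Delta\|\le\alpha$ has been certified, for a number $\alpha>0$. None of the terms $\mathrm{negl}$ below depends on $\alpha$.

Fix $i$, and write $p=A^\top x_i$, $u=B'^\top x_i$ and $f=u-p=\Delta^\top x_i$. Then
$$\|f\|\le\alpha\sqrt\rho,\qquad\|u\|,\|p\|=O(\sqrt\rho),\qquad u_l,p_l=O(\omega)\quad(l\ne i).$$
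Also $p_i=1$ and $u_i=1+O(\omega)$.

Contract $F(B')-T$ with $x_i$ three times:
$$u_i^3-1=-\sum_{l\ne i}f_l(u_l^2+u_lp_l+p_l^2)+\mathrm{negl}=O(\alpha\omega\rho)+\mathrm{negl}.$$
Cancel $u_i^2+u_i+1$ and multiply by $u_i+1$. The same bound then holds for $u_i^2-1$.

Now contract with $x_i$ twice. Writing $\Delta_l$ for the columns of $\Delta$,
$$u_i^2\Delta_i=-(u_i^2-1)a_i-\sum_{l\ne i}u_l^2\Delta_l-\sum_{l\ne i}f_l(u_l+p_l)a_l+\mathrm{negl}.$$
The first term on the right has norm $O(\alpha\omega\rho\nu)+\mathrm{negl}$. Each sum has norm $O(\alpha\omega\sqrt\rho)$, using $\|\Delta\|\le\alpha$ for the first and $\|A\|\le1$ for the second. We have $\sqrt\rho\le\rho\nu$, $\omega\rho\nu=\theta\gamma$ and $u_i^2\ge1/2$. Hence, for every $i$,
$$\|\Delta_i\|\le\beta,\qquad\text{where }\beta=O(\theta\gamma\alpha)+\mathrm{negl}.$$

The transposed flattening of $F(B')-T$ is
$$(A\odot A)\Delta^\top+(\Delta\odot B'+A\odot\Delta)B'^\top.$$
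By Lemma A.1(d), the second term has norm $O(\beta)$. Multiply by $(A\odot A)^\dagger$, whose norm is at most $1/\gamma\le n$. This gives
$$\|\Delta\|\le O(\theta)\,\alpha+\mathrm{negl}.$$
The factor $O(\theta)$ is at most $1/2$. Starting from $\alpha=5$ and repeating $m=\lceil C_0/\zeta\rceil$ times, we obtain $\|\Delta\|\le O(\theta^m)+\mathrm{negl}=\mathrm{negl}$. $\square$

Lemmas 6.5 and 6.6 certify that $\sum_jb_j^{\otimes p}-\sum_ia_i^{\otimes p}=\mathrm{negl}$. Every vector $q$ of polynomials of degree at most $D/2$ satisfies $\|\tilde{\mathbb E}q\|^2\le\tilde{\mathbb E}\|q\|^2$. Therefore
$$\Big\|\tilde T^{(p)}-\sum_ia_i^{\otimes p}\Big\|_F\le\mathrm{negl}\qquad(p=4,6).\tag{6.7}$$

### 6.3 Rounding and refinement

From here on, all quantities are ordinary real vectors and matrices.

**Lemma 6.7 (Rounding).** *Each trial in step 4 of Algorithm 1 succeeds with probability at least $1/2$. After a success, $\|B_0-A\|_F\le\mathrm{negl}$ up to the order of the columns.*

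*Proof.* As a matrix, $\sum_ia_i^{\otimes4}=(A\odot A)(A\odot A)^\top$. Its $n$-th eigenvalue is at least $n^{-2}$. By (6.7), $W$ is well defined and $\|W\|\le2n$.

The square matrix $Z=W^\top(A\odot A)$ satisfies $ZZ^\top=I+\mathrm{negl}$. By polar decomposition, $Z=Q+\mathrm{negl}$ for an orthogonal matrix $Q=[q_1,\dots,q_n]$. Using (6.7) again,
$$U=\sum_iq_i^{\otimes3}+\mathrm{negl},\qquad U_g=Q\operatorname{diag}(Q^\top g)Q^\top+\mathrm{negl}.$$

A coordinate of a random unit vector has density at most $\sqrt n/2$. By a union bound, the numbers $\langle q_i,g\rangle$ are $2n^{-3}$-separated with probability at least $1-n^{-1/2}$. In that case the trial succeeds, by Weyl's inequality.

After any successful trial, the Davis–Kahan theorem gives $\tilde q_i=\pm q_i+\mathrm{negl}$ in some order. Step 5 selects the sign $+$. Hence
$$\tilde T_{(1)}W\tilde q_i=AZ^\top q_i+\mathrm{negl}=a_i+\mathrm{negl}.\qquad\square$$

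**Lemma 6.8 (Conditioning of the derivative).** *Every $\Delta\in\mathbb R^{d\times n}$ satisfies $\|\Delta\|_F\le10n^3\|J_A\Delta\|_F$.*

*Proof.* We linearize the proof of Lemma 6.6. Let $e=\|J_A\Delta\|_F$, $\alpha=\|\Delta\|$ and $\beta=\max_i\|\Delta_i\|$. With $p=A^\top x_i$ and $f=\Delta^\top x_i$,
$$(J_A\Delta)(x_i,x_i,x_i)=3\sum_lp_l^2f_l,\qquad(J_A\Delta)(x_i,x_i,\cdot)=\sum_lp_l^2\Delta_l+2\sum_lp_lf_la_l.$$
The first identity gives $|f_i|\le\alpha\mu\rho+\rho^{3/2}e/3$. The second then gives
$$\|\Delta_i\|\le2\nu|f_i|+3\alpha\mu\sqrt\rho+\rho e\le5\theta\gamma\alpha+2n^{3/2}e.$$
The transposed flattening of $J_A\Delta$ is $(A\odot A)\Delta^\top+(\Delta\odot A+A\odot\Delta)A^\top$. So
$$\gamma\alpha\le2\beta+e\le10\theta\gamma\alpha+5n^{3/2}e.$$
Since $10\theta\le1/2$ and $\gamma\ge1/n$, we get $\alpha\le10n^{5/2}e$. Finally, $\|\Delta\|_F\le\sqrt n\,\alpha$. $\square$

### 6.4 Putting everything together

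*Proof of Theorem 3.3.* Lemmas A.2 and 6.7 give the running time. Let $\sigma=1/(10n^3)$, and let $\mathcal B$ be the Frobenius ball of radius $\sigma/100$ around $A$. After reordering the columns of $A$, Lemma 6.7 gives $B_0\in\mathcal B$.

Matrices in $\mathcal B$ have columns of norm at most $2$. So $\|J_B-J_{B'}\|\le12\|B-B'\|_F\le\sigma/4$ for $B,B'\in\mathcal B$. By Lemma 6.8, $J_{B_0}$ is injective and $\|J_{B_0}^\dagger\|\le2/\sigma$. We have
$$B_{t+1}-A=J_{B_0}^\dagger\Big[J_{B_0}(B_t-A)-\big(F(B_t)-F(A)\big)+(\tilde T-T)\Big].$$
If $B_t\in\mathcal B$, integrating the derivative along the segment from $A$ to $B_t$ gives
$$\|B_{t+1}-A\|_F\le\tfrac12\|B_t-A\|_F+20n^3\varepsilon.$$
Since $\varepsilon\le\eta$, all iterates stay in $\mathcal B$. The final error is at most $\varepsilon+40n^3\varepsilon\le41n^3\varepsilon$. $\square$

*Proof of Theorem 3.2.* Since $\tau M\ge1$, the hypothesis forces $n\ge r\ge C^{50}$. Choosing $C\ge C_0$ large therefore makes $n$ as large as needed.

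Rescale as in Section 6.1. By Lemma 6.3 and (6.2), $\bar A$ is regular with $\rho\le n$, $\gamma\ge1/n$, and
$$\theta=O\big(\sqrt{K/n}\cdot K^{14}\cdot K^{17/2}\big)=O(K^{23}/\sqrt n)=O(n^{-1/25}).$$
Thus $\theta\le n^{-1/30}$. As $H\succeq I$, the tensor passed to Algorithm 1 is within $\varepsilon=\varepsilon_{out}/(Mn^C)\le\eta$ of $F(\bar A)$. So Theorem 3.3 applies.

By (6.2), (6.3) and $\|AA^\top\|\le n$, we have $\|H^{1/2}\|\le n$. Each output therefore has error at most $Mn\cdot41n^3\varepsilon\le\varepsilon_{out}$. The running time follows from $n\le2r\le2d$. $\square$

## Appendix A. Technical lemmas

**Lemma A.1 (Rules for certified norms).** *In each rule below, certificates for the hypotheses give a certificate for the conclusion. Its degree is bounded in terms of the degrees of the given certificates and matrix entries. It does not depend on the dimensions or on the number of summands or blocks.*

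*(a) Constant matrices satisfy their true norm bounds. If $\|N\|_F^2\le c^2$, then $\|N\|\le c$.*

*(b) If $\|N_i\|\le c_i$, then $\|\sum_iN_i\|\le\sum_ic_i$, $\|N_1N_2\|\le c_1c_2$ and $\|N_1^\top\|\le c_1$.*

*(c) A block diagonal matrix whose blocks have norm at most $c$ has norm at most $c$.*

*(d) If $\|N\|\le c$ and every column of $N'$ has norm at most $c'$, then $N\odot N'$ and $N'\odot N$ have norm at most $cc'$.*

*(e) For a scalar $p$, the bound $|p|\le c$ is equivalent to $-c\le p\le c$.*

*(f) If $q\ge c_0$ for a number $c_0>0$, and $\|qN\|\le c$, then $\|N\|\le c/c_0$.*

*Proof.* (a) Positive semidefinite quadratic forms are sums of squares. So is the difference of the two sides of the Cauchy–Schwarz inequality.

(b) For sums, use $\|\sum_iw_i\|^2\le(\sum_ic_i)\sum_i\|w_i\|^2/c_i$. For products, substitute $N_2z$ for $z$ in the certificate for $N_1$. For the transpose, substitute $N_1^\top z$ to obtain
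$$2\|N_1^\top z\|^2=2\langle z,N_1N_1^\top z\rangle\le c_1^2\|z\|^2+c_1^{-2}\|N_1N_1^\top z\|^2\le c_1^2\|z\|^2+\|N_1^\top z\|^2.$$

(c) Add the certificates of the blocks.

(d) The matrix $N\odot N'$ is $N\otimes I$ times the block diagonal matrix whose blocks are the columns of $N'$. Up to permutations, $N\otimes I$ is block diagonal too. The matrix $N'\odot N$ is a row permutation of $N\odot N'$.

(e) Use $2c(c\pm p)=(c\pm p)^2+(c^2-p^2)$ and $c^2-p^2=(c-p)(c+p)$.

(f) The product $(q-c_0)(q+c_0)\|Nz\|^2$ is certified nonnegative. $\square$

**Lemma A.2 (Solving the relaxation).** *Under the hypotheses of Theorem 3.3, step 1 of Algorithm 1 can be carried out in time $\mathrm{poly}(n,d)$.*

*Proof.* Consider the point $B=A$, $Y=[x_1,\dots,x_n]$, $R=(I-AA^\top)^{1/2}$. Each constraint in (3.1) holds there with slack at least $\min\{3\eta^2,3\mu^2,1\}$. So each holds with slack $1/\mathrm{poly}(n,d)$ on a surrounding cube of side $1/\mathrm{poly}(n,d)$.

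Let $\mathbb E$ be the expectation under the uniform measure on this cube. Every term $q^2g_{i_1}\cdots g_{i_t}$ of degree at most $D$ satisfies
$$\mathbb E[q^2g_{i_1}\cdots g_{i_t}]\ge\|q\|^2/\mathrm{poly}(n,d),$$
where $\|q\|$ is the norm of the coefficient vector. To see this, expand $q$ in the orthonormal product Legendre basis of the cube. For constant $D$, this change of basis and its inverse have polynomially bounded norm.

Hence the set of pseudoexpectations contains a ball of inverse polynomial radius within the hyperplane $\tilde{\mathbb E}1=1$. The center of this ball has polynomially bounded norm. The set is defined by polynomially many linear matrix inequalities of polynomial size, so the ellipsoid method finds an exactly feasible point. $\square$
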